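# One Bit Plus a Window — What Can Be Tested and Learned under Pure CLLDP with a Single Adversarial Belief

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlation-aware label local differential privacy (CLLDP) hides a user's label under the assumption that no attribute value has probability above $\omega$ given any label. The belief $\omega$ is known to reduce the variance of histogram estimation. In this paper, we determine which problems it makes feasible. A *window algorithm* sees a sample exactly if it lies in a chosen set, the window, and otherwise sees one bit about it. We prove that pure CLLDP with one belief on the full attribute vector is polynomially equivalent to window algorithms with windows of size $\mathrm{poly}/\omega$. The equivalence covers testing and improper realizable classification, with polynomially many labels and messages, $e^\epsilon$ and $1/\epsilon$ polynomially bounded, and unbounded computation. It shows that binary randomized response and $k$ heads response with $k=1$ suffice for all these problems. It also shows that $d$-bit parities need only polynomially many messages exactly when $2^d\omega$ is polynomial. Finally, for one-report protocols with computable likelihood ratios, we show that learning parities in polynomial time at $\omega=4/2^d$ and some constant budget is equivalent to learning parity with some constant noise rate.

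**Index Terms**—Local differential privacy; Label privacy; Statistical queries; Learning parity with noise.

## 1 INTRODUCTION

Training data often come from people who do not trust the collector. Local differential privacy (LDP) protects them, at a well understood price. Kasiviswanathan et al. [1] proved that LDP learners are polynomially equivalent to statistical query (SQ) learners [2], so even parity functions need exponentially many users. Label differential privacy [3] leaves the attributes unperturbed, but the attributes may reveal the label.

Xue et al. [4] proposed CLLDP to close this leak. Their model limits the correlation through an *adversarial belief* $\omega$, and their protocol, $k$ heads response ($k$HR), adds less noise when $\omega$ is small. They apply it to joint distributions, Naïve Bayes and decision trees, all of which LDP can also handle. This leaves a basic question: **which problems that are infeasible under LDP become feasible once the collector knows $\omega$?** The value of $\omega$ alone does not settle the matter.

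**Example 1.** *A user has attribute $(x,\Phi x+b)\in\mathbb F_2^{2d}$ and label $\langle\theta,x\rangle$. Here $x\in\mathbb F_2^d$ is uniform, and the matrix $\Phi$ and the vectors $b$ and $\theta\ne0$ are unknown. The exact belief is $\omega=2^{1-d}$ for every $\Phi$. If $\Phi=0$ is promised, a CLLDP protocol with constant budget finds $\theta$ from polynomially many users, while LDP needs exponentially many. If $\Phi$ and $b$ are random, CLLDP also needs exponentially many messages.*

In the first case the collector can locate a set of $O(1/\omega)$ records that contains the population, and in the second it cannot. We show that this is the whole explanation. Up to polynomial factors, the belief allows the collector to look into sets of $1/\omega$ records without noise, and allows nothing else.

Throughout, privacy is pure and the collector knows one belief, for the full attribute vector. Our contributions are as follows.

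- We simulate every CLLDP protocol by a window algorithm, even if users report repeatedly (Theorem 1).
- We give a CLLDP protocol that estimates the expected output of any window algorithm, although it receives only noisy reports (Theorem 2).
- We deduce a characterization of testing and improper realizable classification, ignoring running time (Theorem 3). At $\omega=1$ it gives the SQ model. When $\omega$ is polynomially close to its minimum, it gives the non-private model. We also derive a general lower bound (Theorem 4).
- We show that the equivalence fails in polynomial time for one-report protocols with computable likelihood ratios, unless learning parity with noise is easy (Theorem 5).

Sec. 2 recalls the privacy models and Sec. 3 defines window algorithms. Sec. 4 and Sec. 5 give the two simulations. Sec. 6 applies them to learning and Sec. 7 treats running time. Sec. 8 discusses related work and Sec. 9 concludes.

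## 2 PRELIMINARIES

A record is a pair $z=(a,l)$ in $Z=[m]\times[L]$, where $L\ge2$. As in [4], several attributes are merged into one by Cartesian product. Let $M=mL$, and let $U$ be uniform on $Z$. For a measure $P$ and a function $g$, write $P(g)=\sum_zP(z)g(z)$. Total variation distance is denoted by TV.

### 2.1 Local Differential Privacy

A *randomizer* $Q$ maps a record $z$ to a message $o$ in a finite set, with probability $Q(o|z)$.

**Definition 1.** *(LDP). A randomizer is $\epsilon$-LDP if $Q(o|z)\le e^\epsilon Q(o|z')$ for all $o,z,z'$.*

*Binary randomized response* [5] reports the bit $\mathbf 1\{z\in B\}$ truthfully with probability $e^\epsilon/(1+e^\epsilon)$, and is $\epsilon$-LDP. For $\epsilon\le1$, Hoeffding's inequality shows that $O(\epsilon^{-2}\tau^{-2}\ln(2/\beta))$ reports estimate $P(B)$ within $\tau$ with probability $1-\beta$.

### 2.2 Correlation-aware Label Local Differential Privacy

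Fix $\omega\in[1/m,1]$. Let $\mathcal F_\omega$ be the set of distributions on $[m]$ with all probabilities at most $\omega$. A distribution $P(a,l)=\pi_lF_l(a)$ is *admissible* if every $F_l\in\mathcal F_\omega$. In particular, $U$ is admissible. The belief in [4] depends on how many attribute values a report contains, and our $\omega$ is its value for one.

Users hold independent records drawn from $P$. A *protocol* has $T$ steps. In each step the collector uses its coins and the earlier messages to select a user and a randomizer, and the user sends one message. The *transcript* consists of the coins and the messages. A user may be selected many times, as in the decision tree protocol of [4]. A protocol is *one-report* if no user is selected twice.

**Definition 2.** *(CLLDP under belief $\omega$). A protocol is $\epsilon$-CLLDP if, for every value of the collector's coins, every admissible $P$ with all $\pi_l>0$, every user $i$, all labels $l,l'$ and every transcript $\sigma$,*
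$$\Pr\{\sigma\mid l_i=l\}\le e^\epsilon\Pr\{\sigma\mid l_i=l'\}.$$

Summing over continuations gives the same inequality for prefixes of transcripts. In a one-report protocol, the factors of the other users cancel, so it suffices to check each randomizer separately.

## 3 WINDOW MODEL

In this section, we define the non-private model that characterizes CLLDP and give a tool for comparing its runs.

**Definition 3.** *(Window algorithm). A window algorithm with $t$ samples and width $w$ is a randomized algorithm that accesses independent samples $z_1,\dots,z_t\sim P$ as follows. In step $i$ it adaptively chooses a window $H_i\subseteq Z$ with $|H_i|\le w$, and an arbitrary set $A_i\subseteq Z$. If $z_i\in H_i$, it sees $z_i$. Otherwise, it sees only whether $z_i\in A_i$.*

Width $0$ allows one bit per sample, and width $M$ allows unrestricted access. Put
$$B_i^1=A_i\setminus H_i,\qquad B_i^0=Z\setminus(A_i\cup H_i).$$
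The view in step $i$ identifies a cell of the partition formed by $B_i^0$, $B_i^1$ and the points of $H_i$.

**Lemma 1.** *Run a window algorithm once on samples from $P$, and once on independent samples from $P_1,\dots,P_t$. Let $\Delta_i=P-P_i$. The TV distance between the outputs is at most*
$$\sum_{i=1}^t\mathrm E\Big[\sum_{z\in H_i}\max\{\Delta_i(z),0\}+|\Delta_i(B_i^0)|+|\Delta_i(B_i^1)|\Big],$$
*where the expectation is over the second run.*

*Proof.* Use the same coins in both runs, and couple the views optimally while the runs agree. Given a common history, the next views differ with probability equal to the sum of the positive parts of $\Delta_i$ over the cells. This is at most the bracket. The probability that both runs reach a given history is at most the probability that the second run does. □

## 4 FROM CLLDP PROTOCOLS TO WINDOW ALGORITHMS

In this section, we first show that the likelihood of a user's messages is large on only a few records. We then place those records in a window. From now on, $C=e^{2\epsilon}$.

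### 4.1 Likelihoods under CLLDP

Fix the collector's coins. For a prefix $\sigma$, let $q_i^\sigma(z)$ be the product of the factors $Q(o|z)$ over the messages of user $i$. Given all records, $\sigma$ has probability $\prod_iq_i^\sigma(z_i)$. We call $\sigma$ *possible* if it has positive probability under $U$. Every prefix that occurs under any $P$ is possible.

**Lemma 2.** *In an $\epsilon$-CLLDP protocol, let $\sigma$ be possible, $q=q_i^\sigma$ and $\bar q=U(q)$. Then*

*(a) $\bar q/C\le P(q)\le C\bar q$ for every admissible $P$;*

*(b) $\sum_{z:\,q(z)>C\bar q}q(z)\le CL\bar q/\omega$.*

*Proof.* Let $l\ne l'$, and let $F,F'\in\mathcal F_\omega$ have full support. Apply Definition 2 to a fully supported admissible distribution with $F_l=F$ and $F_{l'}=F'$. The factors of the other users are positive and cancel, so
$$F(q(\cdot,l))\le e^\epsilon F'(q(\cdot,l')).$$
By continuity, this holds for all $F,F'\in\mathcal F_\omega$. Passing through a different label gives the same bound with the factor $C$ when $l=l'$. Averaging yields $P(q)\le CP'(q)$ for any two admissible distributions, which proves (a).

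For (b), let $J_l=\{a:q(a,l)>C\bar q\}$. If $|J_l|\ge1/\omega$, the uniform distribution on $J_l\times\{l\}$ is admissible and contradicts (a). Hence $|J_l|<1/\omega$, and some $F\in\mathcal F_\omega$ equals $\omega$ on all of $J_l$. By (a), $\omega\sum_{a\in J_l}q(a,l)\le C\bar q$. Now sum over $l$. □

### 4.2 The Simulation

The simulation builds on the rejection sampling of [1]. Like [6], it handles a returning user by redrawing her record from its posterior. Both arguments need bounded likelihood ratios, which CLLDP does not provide.

**Theorem 1.** *For every $\epsilon$-CLLDP protocol with $T$ messages and every $\alpha\in(0,1)$, there is a window algorithm with*
$$t=O\Big(\frac{C^2T^2}{\alpha}\ln\frac{3T}{\alpha}\Big),\qquad w\le\frac{9C^2LT^2}{\alpha^2\omega},$$
*whose output is within TV distance $\alpha$ of the transcript for every admissible $P$.*

*Proof.* The algorithm draws the collector's coins and keeps them fixed. Set
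$$\gamma=\frac{\alpha}{3CT},\qquad\tau=\frac{\alpha\gamma}{3T},\qquad N=\Big\lceil\frac{2C}{\gamma}\ln\frac{3T}{\alpha}\Big\rceil.$$

**Windows.** Consider a step with prefix $\sigma$, selected user $i$ and randomizer $Q$. Write $q=q_i^\sigma$, $q_o=q\cdot Q(o|\cdot)$ and $\bar q_o=U(q_o)$. Then $\nu(o)=\bar q_o/\bar q$ is a probability distribution. Define
$$J_o=\{z:q_o(z)>C\bar q_o\},\qquad s(z)=\frac1{\bar q}\sum_oq_o(z)\mathbf 1\{z\in J_o\}.$$
Lemma 2(b), applied to each possible extension of $\sigma$, gives $\sum_zs(z)\le CL/\omega$. So the window $H=\{z:s(z)\ge\tau\}$ has size at most $CL/(\omega\tau)$, which is the stated width.

**Bookkeeping in the real protocol.** Every user starts *hidden*. When a hidden user is selected, she becomes *exposed* if her record lies in $H$. If she stays hidden and sends a message $o$ with $z_i\in J_o$, the run *fails*. A *history* consists of the prefix, the exposure times and the exposed records.

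Given a history without failure, the records are independent. The record of a hidden user has law proportional to $P(z)u(z)$, where $u=q\mathbf 1_E$. Here $E$ is the complement of all windows $H$ and all realized sets $J_o$ from her earlier steps, so $E$ depends only on $\sigma$. Moreover, $u\le C\bar q$. Indeed, either $q\equiv1$, or $E$ excludes her last set $J_o$, which is $\{q>C\bar q\}$.

**Simulating a step.** If the selected user is exposed, apply $Q$ to her known record. If she is hidden, repeat the following trial up to $N$ times, and halt if no trial is accepted.

1. Draw $o\sim\nu$ and a uniform $\xi\in[0,1]$. Put
$$g(z)=\frac{u(z)Q(o|z)\mathbf 1\{z\notin J_o\}}{C\bar q_o}\in[0,1].$$
2. Access a fresh sample $z$ with window $H$ and set $A=\{g>\xi\}$.
3. If $z\in H$, accept with probability $u(z)/(C\bar q)$. The user is then exposed with record $z$, and her message is drawn from $Q(\cdot|z)$.
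4. If $z\in A\setminus H$, accept. The user stays hidden and her message is $o$.

A trial accepts an exposure with record $z\in H$, or a hidden message $o$, with respective probabilities
$$\frac{P(z)u(z)}{C\bar q},\qquad\frac1{C\bar q}\sum_{z\notin H\cup J_o}P(z)u(z)Q(o|z).$$
These are the conditional probabilities of the same outcomes in the real protocol, multiplied by $P(u)/(C\bar q)$. An accepted trial therefore has the real law conditioned on no failure. The conditional probability of failure in this step is
$$f\le\frac{\bar q}{P(u)}\sum_{z\notin H}P(z)s(z)\le\frac{\tau\bar q}{P(u)},$$
and a trial is accepted with probability $(1-f)P(u)/(C\bar q)$.

**Error.** Call the step *thin* if $P(u)<\gamma\bar q$. For fixed $P$, this depends only on $\sigma$. A user who is hidden before any failure has $z_i\in E$. At a thin step, Lemma 2(a) gives
$$\Pr\{z_i\in E\mid\sigma\}=P(u)/P(q)\le C\gamma.$$
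So the real run reaches a given step without failure, with a hidden user and with the step thin, with probability at most $C\gamma=\alpha/(3T)$.

At a step that is not thin, $f\le\tau/\gamma=\alpha/(3T)$. Each trial is then accepted with probability at least $\gamma/(2C)$, so all $N$ trials are rejected with probability at most $\alpha/(3T)$.

Couple the real and simulated histories step by step. They separate with probability at most $\alpha$ in total, and the algorithm uses at most $TN$ samples. □

## 5 PERTURBATION PROTOCOL FOR WINDOW ALGORITHMS

In this section, we first handle windows that are fixed in advance, and then adaptive ones. We assume $0<\epsilon\le1$.

### 5.1 Basic Solution

For $W\subseteq Z$, let $\varphi_W(z)=z$ if $z\in W$, and $\varphi_W(z)=\bot$ otherwise. Let $\mu_W$ put mass $1/2$ on $\bot$ and spread the rest uniformly over $W$. If $W$ is empty, $\mu_W$ is the point mass at $\bot$.

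*Window response* reports $\varphi_W(z)$ with probability $\eta$, and otherwise reports a draw from $\mu_W$. This is $k$HR with $k=1$ on $W$ padded with $|W|$ dummy values, with the dummy outputs merged into $\bot$.

**Lemma 3.** *If $\kappa\ge\max\{1,|W|\omega\}$ and $\eta=\epsilon/(4\kappa)$, window response is $\epsilon$-CLLDP.*

*Proof.* For admissible $P$ and any label $l$, we have $\Pr\{\varphi_W(z)=y\mid l\}\le2\kappa\mu_W(y)$ for every $y$. Given $l$, the report $y$ thus has probability between $(1-\eta)\mu_W(y)$ and $(1-\eta+2\kappa\eta)\mu_W(y)$. The ratio is at most $1+2\epsilon/3\le e^\epsilon$. □

The chance that $k$ reports are all truthful is exponentially small. Nevertheless, any bounded function of $k$ clean views can be estimated at polynomial cost. The proof combines unbiased noise correction (see, e.g., [7]) with Hoeffding's decomposition [8].

**Lemma 4.** *Let $W_1,\dots,W_k\subseteq Z$, let $\kappa\ge\max_j\max\{1,|W_j|\omega\}$, and let $\tau,\beta\in(0,1)$. Let $f$ be a known function with values in $[0,1]^D$. One round of window response with $O(k^2\kappa^2\epsilon^{-2}\tau^{-2}\ln(2D/\beta))$ users estimates*
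$$\mathrm E\,f(\varphi_{W_1}(z_1),\dots,\varphi_{W_k}(z_k))$$
*within $\tau$ in every coordinate, with probability $1-\beta$.*

*Proof.* Take $\eta=\epsilon/(4\kappa)$, and consider one coordinate of $f$. For signed measures, put $f[\mu_1,\dots,\mu_k]=\sum_vf(v)\prod_j\mu_j(v_j)$. This form is multilinear and is bounded in absolute value by $\prod_j\|\mu_j\|_1$.

Let $P^{(j)}$ be the law of $\varphi_{W_j}(z)$. Collect $n_0=\lceil32k/(\eta^2\tau^2)\rceil$ reports for each $W_j$. The $r$-th report $y$ gives the calibrated measure
$$\frac{\delta_y-(1-\eta)\mu_{W_j}}{\eta}=P^{(j)}+\xi_{j,r},$$
where $\mathrm E\,\xi_{j,r}=0$ and $\|\xi_{j,r}\|_1\le2/\eta$. Let $\hat P^{(j)}$ be the average of these measures, and use the estimator $f[\hat P^{(1)},\dots,\hat P^{(k)}]$.

By multilinearity, the error is a sum of terms indexed by a nonempty $S\subseteq[k]$ and one report for each $j\in S$. Distinct terms are orthogonal, because some report occurs in exactly one of them, and it enters linearly with mean zero. There are $n_0^{|S|}$ terms for each $S$, each of absolute value at most $(2/(\eta n_0))^{|S|}$. The mean squared error is therefore at most
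$$\Big(1+\frac4{\eta^2n_0}\Big)^k-1\le e^{\tau^2/8}-1\le\frac{\tau^2}4.$$
By Chebyshev's inequality, the error exceeds $\tau$ with probability at most $1/4$. Take coordinatewise medians over $O(\ln(2D/\beta))$ independent repetitions. □

### 5.2 Overall Construction

An adaptive algorithm chooses $H_i$ and $A_i$ from clean samples that the collector never sees. The collector therefore cannot draw these sets from their correct law. It can, however, estimate their low-order moments, and these turn out to be enough.

For each step $i$, the collector constructs one fixed window $W_i$ and one known distribution $R_i$ on $Z$. They define a *surrogate* $P_i$: draw $z\sim P$, keep it if $z\in W_i$, and otherwise replace it by a draw from $R_i$. The *surrogate run* executes the window algorithm with sample $i$ drawn from $P_i$.

After averaging over the algorithm's coins and the draws from the $R_j$, any statistic of the first $k$ surrogate steps is a known function of $\varphi_{W_1}(z_1),\dots,\varphi_{W_k}(z_k)$. So Lemma 4 applies to it. In particular, once stages $1,\dots,i-1$ are complete, it applies to
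$$p_i(z)=\Pr\{z\in H_i\},\qquad G_i(z,z')=\frac12\sum_{b\in\{0,1\}}\Pr\{z,z'\in B_i^b\},$$
where probabilities refer to the surrogate run.

**Algorithm 1** Window algorithm under CLLDP

**Input:** A window algorithm with $t$ samples, width $w$ and output $Y\in[0,1]^D$; accuracy $\alpha$.

Set $\tau=(\alpha/(20t))^2$, $\kappa=1+w\omega/\tau$ and $N=\lceil\tau^{-2}\ln(2M)\rceil$. For $i=1,\dots,t$:

1. By Lemma 4, obtain $\hat p_i$ and $\hat G_i$ with entrywise accuracy $\tau$.
2. Set $W_i=\{z:\hat p_i(z)\ge2\tau\}$. Halt if $|W_i|>w/\tau$.
3. Find sets $V_1,\dots,V_N\subseteq Z$ such that $G'(z,z')=\frac1N|\{j:z,z'\in V_j\}|$ is entrywise within $2\tau$ of $\hat G_i$.
4. By binary randomized response, estimate $P(Z\setminus W_i)$ and every $P(V_j\setminus W_i)$ with accuracy $\tau$.
5. Find $\rho\ge0$ and a distribution $R_i$ such that $\rho$ and the numbers $\rho R_i(V_j)$ are within $\tau$ of these respective estimates.

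**Return** an estimate of $\mathrm E\,Y$ in the surrogate run, with accuracy $\tau$, by Lemma 4.

Each call to Lemma 4 and each estimate in line 4 uses fresh users. The collector halts if the search in line 3 or line 5 has no solution.

### 5.3 Privacy and Utility Analysis

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$. Algorithm 1 is a one-report $\epsilon$-CLLDP protocol with*
$$O\big(t^{11}\alpha^{-8}\epsilon^{-2}(1+w\omega)^2\Lambda^2\big)\text{ users},\qquad\Lambda=\ln\frac{MDt}{\alpha\beta}.$$
*For every $P$, with probability $1-\beta$, its output is within $\alpha$ in every coordinate of the expected output of the window algorithm on $P$.*

*Proof.* Line 2 ensures $|W_i|\omega\le\kappa$ on every transcript. Privacy follows from Lemma 3, whether or not the estimates are accurate.

Divide the failure probability $\beta$ equally among the $t+1$ calls to Lemma 4 and the $t(N+1)$ estimates in line 4. The calls use $O(t^3\kappa^2\epsilon^{-2}\tau^{-2}\Lambda)$ users, and line 4 uses $O(tN\epsilon^{-2}\tau^{-2}\Lambda)$. Substituting the parameters gives the stated count. Assume from now on that all estimates are accurate.

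**The collector does not halt.** Every $z\in W_i$ has $p_i(z)\ge\tau$, and $\sum_zp_i(z)\le w$. So $|W_i|\le w/\tau$.

Let $B$ be the random set $B_i^b$ with $b$ uniform, so that $G_i(z,z')=\Pr\{z,z'\in B\}$. By Hoeffding's inequality, $N$ independent copies of $B$ give a matrix $G'$ within $\tau$ of $G_i$, except with probability $2M^2e^{-2N\tau^2}\le1/2$. So line 3 has a solution. In line 5, the restriction of $P$ to $Z\setminus W_i$ is a feasible choice of $\rho R_i$.

**Each surrogate is accurate.** Fix the collector's choices, and write
$$\Delta=P-P_i=P|_{Z\setminus W_i}-P(Z\setminus W_i)R_i.$$
Then $\Delta(z)\le P(z)\mathbf 1\{z\notin W_i\}$. Since $p_i<3\tau$ outside $W_i$,
$$\mathrm E\sum_{z\in H_i}\max\{\Delta(z),0\}\le\sum_{z\notin W_i}P(z)p_i(z)\le3\tau.\tag{1}$$
By lines 4 and 5, for each $j$,
$$|\Delta(V_j)|\le|P(V_j\setminus W_i)-\rho R_i(V_j)|+|\rho-P(Z\setminus W_i)|\le4\tau.$$
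The matrices $G_i$ and $G'$ differ entrywise by at most $3\tau$, and $\|\Delta\|_1\le2$. Hence
$$\mathrm E\,\Delta(B)^2=\Delta^{\!\top}G_i\Delta\le\frac1N\sum_j\Delta(V_j)^2+12\tau\le16\tau^2+12\tau\le16\tau.$$
By the Cauchy–Schwarz inequality,
$$\mathrm E\big[|\Delta(B_i^0)|+|\Delta(B_i^1)|\big]=2\,\mathrm E|\Delta(B)|\le8\sqrt\tau.\tag{2}$$

By Lemma 1 and Eqs. (1)–(2), the outputs of the true and surrogate runs are within TV distance $10t\sqrt\tau=\alpha/2$. The final estimate adds an error of at most $\tau\le\alpha/2$. □

## 6 LEARNING UNDER CLLDP

In this section, we combine the two simulations and then derive a lower bound.

### 6.1 The Characterization

Let $d$ be a size parameter, and assume that $\ln m$, $L$, $e^\epsilon$ and $1/\epsilon$ are at most polynomial in $d$.

A *testing problem* consists of two disjoint sets of admissible distributions, to be distinguished with probability $2/3$. A *classification problem* is a set of admissible distributions in which the attribute determines the label. For any given $\alpha>0$, the learner must output a function $[m]\to[L]$, of any form, with expected error at most $\alpha$. For classification, "polynomial" refers to $d$ and $1/\alpha$.

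**Theorem 3.** *With unbounded computation, the following are equivalent for every testing or classification problem.*

*(i) An $\epsilon$-CLLDP protocol solves it with polynomially many messages.*

*(ii) A window algorithm solves it with polynomially many samples and width $\mathrm{poly}/\omega$.*

*(iii) A one-report $\epsilon$-CLLDP protocol solves it with polynomially many users, using only window response and binary randomized response.*

*Proof.* Clearly (iii) implies (i). Theorem 1 shows that (i) implies (ii), since a small loss in success probability is repaired by majority vote, and TV distance $\alpha$ adds at most $\alpha$ to the expected classification error.

Assume (ii), and apply Theorem 2 with budget $\min\{\epsilon,1\}$. For testing, estimate the acceptance probability within $1/10$ and compare it with $1/2$.

For classification, let $h$ be the window learner's output and $y(a,l)=\Pr\{h(a)=l\}$. Estimate these $M$ numbers within $1/4$, with failure probability $\alpha$. At each $a$, predict the label with the largest estimate. Suppose that $l'$ is predicted in place of the true label $l$. Then $y(a,l)\le y(a,l')+1/2$ and $y(a,l)+y(a,l')\le1$, so $1-y(a,l)\ge1/4$. The mean of $1-y(a,l)$ under $P$ is the expected error of $h$, which is at most $\alpha$. The expected error of the protocol is thus at most $5\alpha$, and we rescale $\alpha$. □

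Condition (ii) mentions neither $\epsilon$ nor repeated reports. Within the stated range, neither affects which problems are feasible.

**CLLDP vs. LDP.** At $\omega=1$, Lemma 2(a) bounds every likelihood ratio, and the model is LDP up to a constant factor in the budget. This is the case characterized by statistical queries in [1].

**CLLDP vs. no privacy.** Let $K=m\omega$. If $K$ is polynomial, the whole domain is an allowed window, so every problem of the above kinds with polynomial sample complexity is feasible. For $\epsilon\le1$, Lemma 4 with $W_j=Z$ converts any non-private test with $t$ samples into a one-round protocol with $O(t^2L^2K^2/\epsilon^2)$ users.

### 6.2 Lower Bound

The next theorem adds one condition to the usual second-moment argument for SQ hardness [9]. The condition says that no fixed window is likely to contain the population.

**Theorem 4.** *Let $P$ be a random admissible distribution, $P_0$ a fixed distribution and $\Gamma\ge1$. Suppose that, for all $z\in Z$ and $A\subseteq Z$,*
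$$\mathrm E\,P(z)\le\omega/\Gamma,\qquad\mathrm E\,(P(A)-P_0(A))^2\le1/\Gamma.$$
*There is an absolute constant $c>0$ with the following property. If an $\epsilon$-CLLDP protocol has $T$ messages and $C^4LT^4\ln^2(2T)\le c\Gamma$, then its transcript law is within expected TV distance $1/5$ of a law that does not depend on $P$.*

*Proof.* Apply Theorem 1 with $\alpha=1/10$. Compare the resulting window algorithm on $P$ and on $P_0$ by Lemma 1. The run on $P_0$ is independent of $P$, so the expected distance is at most $t(w\omega/\Gamma+2/\sqrt\Gamma)$. Here $t=O(C^2T^2\ln(2T))$ and $w\omega=O(C^2LT^2)$, so this is at most $1/10$ for small $c$. □

For parities, let $m=2^d$ and $L=2$. For $\theta\in\mathbb F_2^d\setminus\{0\}$, let $P_\theta$ be the law of $(x,\langle\theta,x\rangle)$ with $x$ uniform. It is admissible exactly when $K\ge2$.

**Corollary 1.** *For constant $\epsilon>0$ and $2\le K\le2^d$, identifying $\theta$ with probability $2/3$ under $\epsilon$-CLLDP takes at least $K^{1/4-o(1)}$ messages as $K\to\infty$, and at most $O(dK^2)$.*

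*Proof.* We have $P_\theta=(1+\chi_\theta)U$, where the functions $\chi_\theta(x,l)=(-1)^{l+\langle\theta,x\rangle}$ are orthonormal under $U$ and have mean zero. For $g:Z\to[0,1]$ and uniform $\theta\ne0$, Bessel's inequality gives
$$\mathrm E\,(P_\theta(g)-U(g))^2\le\frac1{4(2^d-1)}\le2^{-d-1}.\tag{3}$$
Also $P_\theta(z)\le\omega/K$. So Theorem 4 applies with $P_0=U$ and $\Gamma=K$. A transcript independent of $\theta$ identifies it with probability at most $1/(2^d-1)$, which proves the lower bound.

For the upper bound, use Lemma 4 with $k=1$ and $W_1=Z$ to estimate the means of all functions $(1+\chi_{\theta'})/2$ within $1/5$. The mean is $1$ for $\theta'=\theta$ and $1/2$ otherwise. □

**Proof of Example 1.** If $\Phi=0$, then $d$ one-bit views reveal $b$. The window $\mathbb F_2^d\times\{b\}\times\{0,1\}$ has size $4/\omega$ and contains every sample. Gaussian elimination on $O(d)$ samples finds $\theta$ with probability $9/10$. Apply Theorem 2 to the bits of this output and round the estimates. The LDP lower bound is Corollary 1 with $\omega=1$, since $b$ may be fixed.

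Now let $\Phi$, $b$ and $\theta\ne0$ be uniform. Then $\mathrm E\,P(z)\le2^{-2d}\le\omega/2^d$. The vectors $\Phi x+b$ are uniform and pairwise independent over $x$. So, given $\theta$, the variance of $P(A)$ is at most $2^{-d}/4$. Its conditional mean is $P_\theta(g)$, where $g$ is the average of $\mathbf 1_A$ over the second half of the attribute. Together with Eq. (3), this shows that Theorem 4 applies with $P_0=U$ and $\Gamma=2^d$. □

## 7 RUNNING TIME UNDER CLLDP

In this section, we examine the exhaustive computations in Algorithm 1. We consider parities with $\omega=4/2^d$. A window algorithm of width $8/\omega$ sees every sample and finds $\theta$ in polynomial time.

In *learning parity with noise* (LPN) [10] at rate $\lambda\in(0,1/2)$, one must find $\theta$ from samples of $P_\theta^\lambda=(1-2\lambda)P_\theta+2\lambda U$. No polynomial-time algorithm is known for any constant rate.

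Adapting a notion from [1], we call a protocol *transparent* if the ratio $r_o(z)=Q(o|z)/\nu(o)$ is computable in polynomial time for each of its randomizers. Here $\nu(o)=U(Q(o|\cdot))$. Both randomizers in Theorem 3(iii) have explicit ratios.

**Theorem 5.** *Let $\omega=4/2^d$, let $\epsilon>0$ and $\lambda\in(0,1/2)$ be constants, and require success probability $2/3$ for every $\theta\ne0$.*

*(a) If LPN at rate $\lambda$ is solvable in polynomial time, a polynomial-time transparent one-report $\ln(4/\lambda)$-CLLDP protocol identifies $\theta$.*

*(b) If a polynomial-time transparent one-report $\epsilon$-CLLDP protocol identifies $\theta$, LPN is solvable in polynomial time at every constant rate $\lambda\le e^{-2\epsilon}/8$.*

*Proof.* (a) Each user reports her record with probability $1-2\lambda$, and a uniform record otherwise. Given either label, each report has probability between $\lambda/m$ and $\lambda/m+4(1-2\lambda)/m$. The ratio is at most $4/\lambda$. The protocol is transparent, and its reports are LPN samples.

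(b) We simulate a message on a clean record using noisy samples. Fix a randomizer $Q$ and an output $o$ with $\nu(o)>0$. Put
$$a_o=P_\theta^\lambda\big(r_o\mathbf 1\{r_o\le2C\}\big).$$
We claim that $a_o\ge4\lambda$. Given either label, $P_\theta^\lambda$ has all probabilities at most $\omega/2$. By Lemma 2(a) and Markov's inequality, it gives the event $r_o\le2C$ probability at least $1/2$. Conditioning on this event leaves an admissible distribution, under which $r_o$ has mean at least $1/C$. Thus $a_o\ge1/(2C)\ge4\lambda$.

Now draw $z\sim P_\theta^\lambda$ and $o\sim Q(\cdot|z)$. If $r_o(z)>2C$, accept $o$. Otherwise accept it with probability $1-2\lambda/a_o$. Since $U(r_o)=1$, the probability of drawing and accepting $o$ is
$$\nu(o)\big(P_\theta^\lambda(r_o)-2\lambda\big)=(1-2\lambda)\,P_\theta(Q(o|\cdot)).$$
So an accepted message has exactly the clean law, and a trial is accepted with probability at least $3/4$.

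The number $a_o$ is the mean of an efficiently computable function with values in $[0,2C]$. Fresh noisy samples estimate it to any inverse polynomial accuracy, with exponentially small failure probability. The map $a\mapsto2\lambda/a$ is Lipschitz on $[4\lambda,\infty)$. Hence each message can be simulated in polynomial time with any inverse polynomial TV error.

Simulate the whole protocol within TV distance $1/10$. This finds $\theta$ with probability at least $17/30$, and a majority vote over a constant number of runs raises this to $2/3$. □

## 8 RELATED WORK

The closest result is the equivalence of LDP and SQ learning [1]. Joseph et al. [6] study repeated interaction with the same user under LDP. Steinhardt et al. [11] relate SQ learning to bounded communication per sample, and Feldman and Ghazi [12] extend the equivalence to randomizers that see several records. The privacy results among these concern randomizers with bounded likelihood ratios. Under CLLDP the ratios can be of order $1/\omega$, and Corollary 1 shows that the SQ characterization then fails. The hybrid model of Beimel et al. [13] also combines clean samples with local reports. There, the clean samples come from a designated group of users, whereas a window selects them by value.

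CLLDP [4] is an instance of Pufferfish privacy [14]. It is also an instance of the robust local privacy of Lopuhaä-Zwakenberg and Goseling [15]. They optimize mutual information under an uncertainty set, and show that allowing all distributions essentially gives LDP. Grosse et al. [16] prove contraction inequalities for pointwise maximal leakage when probabilities are bounded from below, with applications to binary testing and mean estimation. Jayawardana et al. [17] quantify leakage between correlated attributes under LDP, and Wang et al. [18] use feature correlation in the central model. These works treat particular mechanisms, leakage measures or tasks. We know of no earlier characterization of the problems that are feasible under a belief $\omega<1$.

## 9 CONCLUSION

In this work, we show that pure CLLDP with a single belief $\omega$ has, up to polynomial factors, the statistical power of one bit per sample together with a clean window of $1/\omega$ records. For transparent one-report protocols, the noise remains a computational obstacle if LPN is hard.

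Several questions remain open. The polynomials in Theorems 1 and 2 are large, and we have not optimized them. Theorem 2 reproduces expected outputs, so we make no claim about general search problems or proper learning. Theorem 1 does not cover approximate privacy, or collectors who also know beliefs for subsets of attributes or for sets of several values. Extending the characterization to the full family of beliefs in [4] is the natural next step.
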